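# The Number of Multiplex PCR Tests Needed to Detect a Plasmid

Claude

*Autonomous unpublished manuscript*

## Abstract

Beigel et al. showed that closing the gaps among $n/2$ DNA fragments by multiplex PCR takes $(0.5+o(1))n\log n$ tests. We ask how many tests are needed just to learn whether some of the fragments form a small separate molecule. We assume that all molecules are circular, and that tests are adaptive, error-free and unrestricted in size. For every $2\le k<n/2$, we show that detecting a molecule of at most $k$ fragments takes $\Theta(n\log k)$ randomized tests. Our procedure never errs, and its expected work is $0.5n\log k+O(n\sqrt{\log k})$. The lower bound allows error probability $1/3$ and holds even for two-party communication. Deterministic procedures need $\Omega(n\log n)$ tests for every such $k$. So do randomized procedures that only distinguish one molecule from two of equal size.

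## 1. Introduction

A shotgun sequencing project ends with a collection of assembled fragments, called contigs, which are separated by gaps. In the multiplex PCR method of Tettelin et al. [13], a primer is made for each end of each contig. A tube of primers gives a reaction when two of them face each other across a gap.

Grebinski and Kucherov [5] studied the reconstruction of a circular genome from pooled tests. Beigel et al. [3] treated gap closing as the problem of learning a hidden matching on $n$ primers, and proved that $(0.5+o(1))n\log n$ tests are necessary and sufficient. Procedures with few rounds appear in [3, 2].

The contigs need not belong to a single molecule. Many bacteria carry small circular plasmids, and *Vibrio cholerae* has two chromosomes. Can we discover this without closing the gaps? The counting argument of [3] does not apply, because the answer is one bit. In this paper we show that the cost per primer is governed by the size of the plasmid and is independent of the size of the genome.

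The closest earlier work concerns the largest values of $k$, where the question is whether a graph of degree two is connected. When two players each hold a perfect matching, Raz and Spieker [12] proved that $\Omega(n\log\log n)$ bits of nondeterministic communication are needed. Zhang [14] recently improved this to $\Omega(n\log n)$. For randomized protocols, he obtained $\Omega(n\log\min(1/\varepsilon,n))$ with error $\varepsilon$, and $\Omega((n/r)\log n)$ with $r$ rounds. With constant error and unrestricted rounds, the best bound reported there is $\Omega(n)$. Our bound is tight in that setting, for every cycle length $k$.

We use $\log$ for base 2 and $\ln$ for base $e$.

## 2. Short Cycles in a Hidden Matching

There are $N=n/2$ contigs, each with two primers. We write $\bar v$ for the other primer on the contig of $v$. An unknown perfect matching pairs each primer $v$ with a primer $M(v)$. A *test* reports whether a chosen set of primers contains a match.

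The contigs and matches form disjoint cycles, which we call *chromosomes*. The *size* of a chromosome is its number of contigs. Fix $2\le k<N$, and call a chromosome of size at most $k$ a *plasmid*. All implied constants are absolute.

**Theorem 1.** *A randomized algorithm that never errs decides whether there is a plasmid using an expected $0.5n\log k+O(n\sqrt{\log k})$ tests.*

**Theorem 2.** *Any algorithm that decides whether there is a plasmid with error probability at most $1/3$ needs $\Omega(n\log k)$ tests. Any deterministic algorithm needs $\Omega(n\log n)$. Both bounds also hold for the bits exchanged by two players, with shared randomness in the first case, when the matches are divided between them.*

Our last result says that two large chromosomes are hard to tell from their fusion.

**Theorem 3.** *Take a list of chromosome sizes that includes two entries $a\le b$, and form a second list by replacing them with $a+b$. Run any randomized algorithm making at most $T\ge2$ tests on a uniformly random matching with one of these lists. Its two acceptance probabilities differ by $O(T/(a\log T))$.*

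In particular, when $N$ is even, distinguishing one chromosome from two of size $N/2$ with error $1/3$ takes $\Omega(n\log n)$ tests.

## 3. Plasmid-Detecting Algorithm

Let $\theta(v)=\overline{M(v)}$, so that $\theta$ crosses one gap and then one contig. A chromosome of size $\ell$ gives two cycles of $\theta$, each containing one primer from each of its $\ell$ contigs.

We first scan the primers, putting $v$ into a set $L$ if $L\cup\{v\}$ does not react, and into $R$ otherwise. After these $n$ tests, every match joins $L$ to $R$. For any set $S$, one further test then decides whether $M(v)\in S$: combine $v$ with the members of $S$ on the opposite side.

The next lemma is standard group testing [6].

**Lemma 1 (Image).** *For any set $S$ of primers and integer $h\ge1$, we can find $\theta(S)$ with at most $|S|(\log h+2)+n/h+2$ tests.*

**Proof:** Divide $R$ into $\lceil N/h\rceil$ groups of size at most $h$. While a group reacts with $S\cap L$, find a reacting member of the group by binary search and remove it. Repeat with the sides exchanged. This finds $M(S)$, and hence $\theta(S)$. ∎

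### 3.1. Clearing Contigs

The algorithm in Figure 1 moves a random set of seeds along $\theta$, without learning which seed goes where. If no seed arrives at $v$ within $k$ steps, then in particular the seed $v$ has not returned, so its chromosome is not a plasmid. The set $U$ holds the primers of the contigs that have not yet been cleared in this way.

> Let $w=22+\lceil\sqrt{\log k}\rceil$, and let $U$ be the set of all primers. For phases $i=1,2,\dots$ do:
>
> **Step 1:** If $U$ is empty, answer "no". Otherwise follow $\theta$ for $k$ steps from a uniformly random primer of $U$. If it returns, answer "yes".
>
> **Step 2:** Find the *entries*, which are the $v\in U$ with $\theta^{-1}(v)\notin U$. Independently make each entry a seed with probability $1/w$, and each other member of $U$ a seed with probability $1/(kw)$. Let $S_0$ be the set of seeds. For $j=1,\dots,k$, find $S_j=\theta(S_{j-1})\cap U$ by Lemma 1 with $h=ki^2$.
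>
> **Step 3:** Let $G_0=S_0\setminus(S_1\cup\dots\cup S_k)$. For $j=1,\dots,k-1$, find $G_j=\theta(G_{j-1})\cap S_j$ with one test per member of $S_j$. Remove from $U$ both primers of every contig that meets some $G_j$.

*Figure 1: Algorithm Plasmid*

A seed on a plasmid of size $\ell$ belongs to $S_\ell$. Hence plasmids are never cleared, and both answers are always correct.

### 3.2. Counting the Tests

If $k>n/\log^2n$, we instead learn the whole matching by the serial algorithm of [3]. Its $0.5n\log n+O(n)$ tests are within the bound of Theorem 1. So assume $k\le n/\log^2n$.

Let $Z$ be the set of primers on plasmids. Let $u_i=|U\setminus Z|$ at the start of phase $i$, with $u_i=0$ if the algorithm has stopped. The *walk* of a seed $v$ is $v,\theta(v),\dots,\theta^{k-1}(v)$, cut off before it first leaves $U$.

Consider a phase that reaches Step 2. Each primer of $U$ is visited between $1/w$ and $2/w$ times in expectation. Indeed, its possible seeds are either $k$ non-entries (with multiplicity, on a plasmid), or one entry and fewer than $k$ non-entries.

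Call a seed *isolated* if no other seed can be reached from it by crossing at most $2k$ gaps within $U$. This range contains at most $8k+1$ other primers, of which at most two are entries. So a given seed is isolated with probability at least $1-11/w\ge1/2$.

Isolated seeds outside $Z$ belong to $G_0$, and their walks use disjoint contigs. Thus the expected number of contigs cleared is at least $1-11/w$ times the expected total length of the walks outside $Z$. This has two consequences. First,
$$\mathbb E\,u_i\le n(1-1/w)^{i-1}.\tag{1}$$
Second, over all phases, the walks outside $Z$ have expected total length at most $N/(1-11/w)$.

Walks in $Z$ have expected total length $|Z|/w$ per phase. If $Z$ is nonempty, Step 1 limits the expected number of phases to $n/|Z|$. So, writing $X_i$ for the total length of all walks in phase $i$,
$$\sum_i\mathbb E X_i\le N+O(n/w).\tag{2}$$

**Step 1:** This takes $O(k\log n)$ tests per phase. By (1), the expected number of phases is $O(w\log n)$. The total is $O(nw)$.

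**Steps 2 and 3:** In phase $i$ these take at most
$$|U|+X_i(\log k+2\log i+3)+n/i^2+2k$$
tests. They are reached with conditional probability $u_i/|U|$. Hence the term $|U|$ contributes $\mathbb E u_i$ in expectation, and $\mathbb EX_i\le(2/w)\mathbb Eu_i$. By (1) and (2), the expected total is $(N+O(n/w))\log k+O(nw)$.

Our choice of $w$ gives Theorem 1. ∎

## 4. Lower Bounds

Suppose that each match is held by Alice or by Bob. They can simulate a test with two bits, so it suffices to prove the communication bounds.

### 4.1. Marked Cycles

Let $|X|=|Y|=m$. Alice holds a bijection $\sigma:X\to Y$, and Bob holds a bijection $\tau:Y\to X$. Put $\pi=\tau\sigma$, and fix a set $W\subset X$ of size $\delta m$. A cycle of $\pi$ is *unmarked* if it misses $W$. An input is *clean* if it has no unmarked cycle. For $0\le x\le1$, define
$$\omega_x=\prod_{c\text{ unmarked}}\bigl(1-(1-x)^{|c|}\bigr).$$
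This is the probability that the input is clean after each point is added to $W$ independently with probability $x$.

A uniform permutation is clean with probability $\prod_{|W|<i\le m}(1-1/i)=|W|/m$, as one sees by inserting the points outside $W$ one at a time. So for uniform inputs,
$$\Pr[\text{clean}]=\delta,\qquad \mathbb E\,\omega_x\le\delta+x.\tag{3}$$

**Lemma 2 (Marked Cycles).** *There is a constant $\delta_0>0$ such that, for $m^{-1/24}\le\delta\le\delta_0$, every deterministic protocol for cleanness with at most $\frac1{80}m\log(1/\delta)$ bits satisfies*
$$\mathbb E\bigl[\omega_{4\delta}\cdot\mathbf 1(\text{the protocol errs})\bigr]\ge\delta/2$$
*on uniform inputs.*

We first deduce the randomized bound in Theorem 2.

**Large $k$.** Suppose $k$ exceeds a large constant. Take $m=\lfloor N/4\rfloor$ and $|W|=\lceil m/\sqrt{\min(k,m^{1/12})}\,\rceil$. Then Lemma 2 applies, $k\ge\delta^{-2}$, and $\log(1/\delta)=\Omega(\log k)$.

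Give each $v\in X\cup Y$ four primers $v_1^\pm,v_2^\pm$. For each arc $u\to v$ of $\sigma$ or $\tau$, match $u_i^+$ with $v_i^-$ for $i=1,2$. For $v\notin W$, the contigs are $v_1^-v_1^+$ and $v_2^-v_2^+$. For $v\in W$, they are $v_1^-v_2^-$ and $v_2^+t_1^+$, where $t$ follows $v$ in a fixed cyclic order of $W$. Extend one of these last contigs to a chain, so that there are $N$ contigs in all.

Starting from $v_1^+$ with $v\in W$, the chromosome runs along the first copy to the next vertex of $W$, comes back along the second copy, and moves on to $t_1^+$. So all the cycles meeting $W$ merge into one chromosome. An unmarked cycle of length $\ell$ gives two chromosomes of size $2\ell$.

Thus a clean input has no plasmid. An input that is not clean has one, unless all its unmarked cycles are longer than $k/2$. This exception has probability at most $\sum_{\ell>k/2}(1-\delta)^\ell<\delta/4$.

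Repeat a plasmid protocol a constant number of times, to reduce its error to $1/20$. By (3), its weighted error for cleanness is less than $5\delta/20+\delta/4=\delta/2$. Fixing its coins and applying Lemma 2 gives $\Omega(n\log k)$.

**Bounded $k$.** We reduce from set disjointness on $\lfloor N/4\rfloor$ coordinates, which needs $\Omega(n)$ bits [8]. Coordinate $i$ has contigs $s,x,y,z$, with ends marked $\pm$. Let $t$ be the contig $s$ of the next coordinate, cyclically. The players choose these matches:

| | bit 1 | bit 0 |
|---|---|---|
| Alice | $s^+z^-,\ x^+y^-$ | $s^+x^+,\ y^-z^-$ |
| Bob | $z^+t^-,\ y^+x^-$ | $x^-z^+,\ y^+t^-$ |

If both bits are 1, then $x$ and $y$ form a plasmid. Otherwise a single path from $s$ to $t$ covers $x,y,z$. After extending one contig $s$ to a chain to reach $N$ contigs, disjoint inputs give one chromosome of size $N>k$.

We prove Lemma 2 in the next three subsections. We refine the protocol so that each player's matching is well spread, and show that the large minors of such a matching nearly cancel on average. It will follow that a certain polynomial essentially has low degree, and so cannot separate clean inputs from the others.

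### 4.2. Cancellation in Spread Matchings

Identify a partial matching between two $m$-sets with its 0/1 matrix. A random partial matching is *$K$-spread* if it contains any $s$ given pairs with probability at most $(K/m)^s$, for every $s$. Let $\Lambda^jA$ be the matrix of $j\times j$ minors of $A$, and let $\|\cdot\|_F$ be the Euclidean norm of the entries. These exterior powers underlie the rank computation of [12].

**Lemma 3 (Cancellation).** *If $\sigma$ is $K$-spread, $K\ge1$, and $1\le j^{11}\le m$, then*
$$\|\mathbb E\,\Lambda^j\sigma\|_F^2\le(28K^2/\sqrt j)^j.$$

We begin with a Gaussian analogue. A multilinear form $T$ in $r$ arguments from $\mathbb R^{m\times m}$ has entries $T((a_1,b_1),\dots,(a_r,b_r))$. Call it *alternating* if exchanging two of the $b$'s changes the sign.

**Lemma 4.** *Let $r\le j$ and $p=2j^4$. If $T$ is alternating and $Z_1,\dots,Z_r$ are independent standard Gaussian matrices, then*
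$$\|T(Z_1,\dots,Z_r)\|_{L^{2p}}\le e^{j/2}(7j^{3/2})^r\,\|T\|_F.$$

The first part of the proof is a version of Latała's moment inequality [9]. We follow the method of Aden-Ali [1], keeping track of the dependence on $j$.

**Proof:** For a partition $\mathcal P$ of the arguments, let $\|T\|_{\mathcal P}$ be the maximum of $\langle T,\bigotimes_{B\in\mathcal P}x_B\rangle$ over unit tensors $x_B$. Put $\nu(T)=\max_{\mathcal P}j^{|\mathcal P|}\|T\|_{\mathcal P}$, with $\nu(T)=|T|$ when $r=0$. Let $T_Z$ be $T$ with a standard Gaussian $Z$ substituted for its last argument. We claim that every $T$ with $1\le r\le j$ satisfies
$$\|\nu(T_Z)\|_{L^{2p}}\le7j\,\nu(T).\tag{4}$$

For $r=1$, the left side is at most $\sqrt{2p}\,\|T\|_F=2j\,\nu(T)$. For $r\ge2$, normalize $\nu(T)=1$. Fix a partition $\mathcal P$ of the first $r-1$ arguments into $b$ blocks, and unit tensors $x=(x_B)$. Write $T(x)$ for the vector that remains in the last argument. Let $G=(G_B)$ be independent standard Gaussian tensors, and put $y=j^{3/2}x+G$. Then $\mathbb E\,T(y)=j^{3b/2}T(x)$.

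Substituting $x_B$ for just the blocks in a subset $I\subseteq\mathcal P$ leaves a tensor of Euclidean norm at most $j^{-|I|-1}$, since all the other arguments can be merged into one block. Expanding in orthogonal terms,
$$\mathbb E|T(y)|^2\le\sum_{I\subseteq\mathcal P}j^{3|I|}j^{-2|I|-2}=j^{-2}(1+j)^b\le e\,j^{b-2}.$$

Let $\lambda=j^{3-b/2}$ and
$$\Xi_{\mathcal P}(Z)=\mathbb E_G\exp\bigl(\lambda\langle Z,T(G)\rangle-\lambda^2|T(G)|^2/2\bigr),$$
so that $\mathbb E\,\Xi_{\mathcal P}=1$. The relative entropy of $y$ with respect to $G$ is $bj^3/2\le j^4/2$. The inequality $\mathbb Ef(y)\le \mathrm{KL}(y\|G)+\ln\mathbb Ee^{f(G)}$ therefore gives, for every $Z$ and $x$,
$$j^{3+b}\langle Z,T(x)\rangle\le2j^4+\ln\Xi_{\mathcal P}(Z).$$

Maximize over $x$ and over the at most $j^j$ partitions. We get $j^3\nu(T_Z)\le2j^4+j\ln j+V$, where $V\ge0$ and $\Pr[V>t]\le e^{-t}$. Since $\|V\|_{L^{2p}}\le2p=4j^4$, this proves (4). By induction,
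$$\|T(Z_1,\dots,Z_r)\|_{L^{2p}}\le(7j)^r\nu(T).$$

Now let $T$ be alternating, and let $\mathcal P$ have $s$ singleton blocks, with unit matrices $x_1,\dots,x_s$. The value of $T$ is unchanged if we antisymmetrize $x_1\otimes\dots\otimes x_s$ in the column indices. For fixed rows $a_1,\dots,a_s$, Hadamard's inequality bounds the squared norm of the result by $\prod_l|x_l(a_l,\cdot)|^2/s!$. Summing over the rows gives $\|T\|_{\mathcal P}\le\|T\|_F/\sqrt{s!}$. Since $|\mathcal P|\le(r+s)/2$ and $j^s/s!\le e^j$, we have $\nu(T)\le e^{j/2}j^{r/2}\|T\|_F$. ∎

**Proof of Lemma 3:** For pairs $f_l=(a_l,b_l)$, let $\xi(f_1,\dots,f_j)\in\{0,\pm1\}$ be the sign of $\mathbb E\det(\sigma_{a_lb_{l'}})_{l,l'}$. This tensor is alternating. Put
$$g=m^{-j}\sum_{f_1,\dots,f_j\in\sigma}\xi(f_1,\dots,f_j).$$
The absolute values of the entries of $\mathbb E\Lambda^j\sigma$ sum to $m^j\,\mathbb Eg/j!$, and each is at most $j!(K/m)^j$. So $\|\mathbb E\Lambda^j\sigma\|_F^2\le K^j\,\mathbb Eg$.

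Let $p=2j^4$ and $J=pj$. As $p$ is even and $10e<28$, it suffices to prove $\mathbb Eg^p\le(10eK/\sqrt j)^J$. Expand over $p\times j$ arrays of pairs:
$$\mathbb Eg^p=m^{-J}\sum_{(f_{il})}\Pr[\text{all }f_{il}\in\sigma]\prod_{i=1}^p\xi(f_{i1},\dots,f_{ij}).$$

Group the arrays by the cells whose contents occur more than once, together with those contents. Consider a group with $u$ such cells, holding $d\le u/2$ distinct pairs. It has $v=J-u$ free cells, of which $p_l$ are in column $l$.

Substitute the Gaussian matrix $Z_l$ for every free cell of column $l$. The product of the $\xi$'s becomes a homogeneous polynomial $F$ of degree $v$. A factor with $r$ free arguments is alternating and has Euclidean norm at most $m^r$. By Hölder's inequality and Lemma 4,
$$\|F\|_{L^2}\le e^{J/2}(7j^{3/2}m)^v.$$

Let $E_l$ be the set of pairs in the free cells of column $l$. The probability in our expansion depends only on $E=(E_l)$, and is at most $(K/m)^{v+d}$. The sum of the products over all arrangements of $E$ is the coefficient $c_E$ of $\prod_l\prod_{f\in E_l}Z_l(f)$ in $F$.

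These monomials are orthonormal. Each is also orthogonal to every other monomial of degree $v$, since the latter omits one of its variables. Hence $\sum c_E^2\le\|F\|_{L^2}^2$. The number of choices of $E$ is at most $\prod_l m^{2p_l}/p_l!\le m^{2v}e^Jp^{-v}$. By Cauchy–Schwarz, the group contributes at most
$$m^{-J}(K/m)^{v+d}\cdot m^ve^{J/2}p^{-v/2}\cdot e^{J/2}(7j^{3/2}m)^v\le(eK)^Jm^{-u-d}(5/\sqrt j)^v.$$

For a fixed set of $u$ cells, there are at most $J^u$ patterns of equality, each with at most $m^{2d}$ choices of contents. Together they contribute at most
$$(5eK/\sqrt j)^J\left(\frac{J\sqrt j}{5\sqrt m}\right)^{u}\le(5eK/\sqrt j)^J,$$
because $m\ge j^{11}$. There are $2^J$ sets of cells. ∎

### 4.3. Partitioning into Spread Rectangles

A deterministic protocol partitions the inputs into rectangles. We refine these by the density-restoring idea of [4]. When arcs of one player become known, the other player shortcuts through them, as in [14].

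View $\sigma\cup\tau$ as a directed graph, and mark the arcs leaving $W$. A *state* is a rectangle together with sets $X'\subseteq X$ and $Y'\subseteq Y$ of *live* vertices, both of size $m'$. A *link* is a path from one live vertex to the next, and it is marked if it contains a marked arc. We require the following throughout the rectangle.

- The links define bijections $\sigma':X'\to Y'$ and $\tau':Y'\to X'$.
- Alice's input determines $\sigma'$, the marks on its links, and a bit $\alpha$. Bob's input determines $\tau'$, its marks, and a bit $\beta$.
- We have $\alpha\beta=1$ exactly when every cycle without live vertices has a marked arc.

Initially all vertices are live and $\alpha=\beta=1$.

**Lemma 5 (Refinement).** *Let $K$ exceed a large constant, and let a protocol use at most $\frac14m\log K$ bits. Its rectangles can be partitioned into states in which $\sigma'$ and $\tau'$ are $K$-spread, as matchings of $m'$-sets under the uniform distribution on the state. All but a $2^{-m}$ fraction of the inputs lie in states with $m'\ge m/2$.*

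**Proof:** Suppose that $\sigma'$ contains some $s\ge1$ given pairs with probability $q>(K/m')^s$. Alice announces whether it does. If so, she also announces their $s$ marks, and their endpoints cease to be live. Bob splices these links into his own, and updates $\beta$ for any cycles that lose their last live vertex. The result is again a state.

Treat $\tau'$ symmetrically, and continue until both matchings are spread. Each step shrinks the rectangle or reduces $m'$, so the process ends.

Put $\Delta_A=m'!\max_\rho\Pr[\sigma'=\rho]\ge1$, and define $\Delta_B$ likewise. With $\kappa=\sqrt{K/(8e)}$, let
$$\Phi=\sqrt{\Delta_A\Delta_B}\;\kappa^{m-m'}.$$
We show that $\Phi$ does not increase in expectation.

The answer "no" multiplies $\Delta_A$ by at most $1/(1-q)$. The answer "yes", followed by marks of conditional probability $q'$, multiplies it by at most $(e/K)^s/q'$, since $m'!/(m'-s)!\ge(m'/e)^s$. Bob's splicing maps exactly $m'!/(m'-s)!$ bijections to each new bijection, so $\Delta_B$ does not increase. Over the possible marks, $\sum\sqrt{q'}\le2^{s/2}$. Hence the expected factor is at most
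$$\sqrt{1-q}+q\,(2e/K)^{s/2}\kappa^s\le1-q/2+q2^{-s}\le1.$$

An initial rectangle of measure $\mu$ has $\Phi=\mu^{-1/2}$. There are at most $K^{m/4}$ such rectangles, so initially $\mathbb E\Phi=\sum\sqrt\mu\le K^{m/8}$. At the end, therefore,
$$\Pr[m'<m/2]\le K^{m/8}\kappa^{-m/2}=(8e/\sqrt K)^{m/4}\le2^{-m}.\qquad∎$$

### 4.4. Proof of the Marked Cycles Lemma

Apply Lemma 5 with $K=\delta^{-1/20}$. Asymptotic notation refers to $\delta\to0$. The *average* of a quantity will mean its sum over the states with $m'\ge m/2$, weighted by their measures.

Fix such a state $R$. Let $A$ and $B$ be the matrices of the unmarked links of $\sigma'$ and $\tau'$, and let $P=AB$. The graph of $P$ on $X'$ consists of cycles and at most $\delta m\le2\delta m'$ paths. For $u$ on a path, let $d(u)$ count the vertices from $u$ to the end of the path, inclusive. Define
$$\psi(z)=\prod_{c\text{ a cycle of }P}(1-z^{|c|})\cdot\frac1{m'}\sum_{u\text{ on a path}}z^{d(u)},\qquad\Psi_R(z)=\mathbb E_R[\alpha\beta\,\psi(z)].$$

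**Values.** We have $\Psi_R(1)=\Pr_R[\text{clean}]$. When $\alpha\beta=1$, the cycles of $P$ correspond to the unmarked cycles of $\pi$, and are no longer than those cycles. At $z=1-x$, each path contributes at most $1/x$ to the sum. Hence
$$0\le\Psi_R(1-x)\le\min(1,2\delta/x)\,\mathbb E_R\,\omega_x.\tag{5}$$
Since $\omega_x$ increases with $x$, this gives $\max_{[0,1]}\Psi_R\le2\sqrt\delta+\mathbb E_R\,\omega_{\sqrt\delta}$. By (3), the average of this maximum is at most $4\sqrt\delta$.

**Coefficients.** Let $Q=I-\mathbf 1\mathbf 1^{\mathsf T}/m'$. For $|z|<1$,
$$\det(I-zQP)=\det(I-zP)\cdot\frac{\mathbf 1^{\mathsf T}(I-zP)^{-1}\mathbf 1}{m'}$$
by the matrix determinant lemma. Also $\det(I-zP)=\prod_c(1-z^{|c|})$ and $(1-z)\mathbf 1^{\mathsf T}(I-zP)^{-1}\mathbf 1=m'-\sum_uz^{d(u)}$. Thus
$$\psi(z)=\det(I-zP)-(1-z)\det(I-zQP).$$

The players' inputs are independent in $R$. So for $j\ge1$, the coefficient of $z^j$ in $\mathbb E_R[\alpha\beta\det(I-zQP)]$ is
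$$(-1)^j\operatorname{tr}\bigl(\Lambda^jQ\cdot\mathbb E_R\Lambda^j(\alpha A)\cdot\mathbb E_R\Lambda^j(\beta B)\bigr).$$
Here $\Lambda^jQ$ is an orthogonal projection, and $\alpha A$ and $\beta B$ are $K$-spread.

Let $D=\lceil56^2K^4\rceil=\Theta(\delta^{-1/5})$. For $D\le j\le\delta^{-2}$, we have $j^{11}\le m^{11/12}\le m'$, so Lemma 3 bounds this coefficient by $2^{-j}$ in absolute value. The same holds with $I$ in place of $Q$. So the coefficients of $\Psi_R$ with $D<j\le\delta^{-2}$ have absolute sum at most $4\cdot2^{-D}$.

For higher degrees we count terms. A term $\pm z^j/m'$ of $\psi$ chooses a vertex $u$ and some cycles of $P$. It determines, injectively, a path of $\pi$ from $u$ to the first vertex of $W$ together with some unmarked cycles of $\pi$. This configuration has $t\ge j$ vertices. For uniform $\pi$, the expected number of configurations with $t$ vertices is
$$|W|\binom{m-|W|}{t-1}\frac{t!\,(m-t+1)!}{m!}\le\delta m\,t(1-\delta)^{t-1}.$$

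Let $\rho_R$ be the absolute sum of all coefficients of $\Psi_R$ above degree $D$. We conclude that its average is at most
$$4\cdot2^{-D}+2\delta\sum_{t>\delta^{-2}}t(1-\delta)^{t-1}=o(\delta).$$

**Conclusion.** We finish as in the polynomial method [10]. Markov's inequality says that a polynomial $f$ of degree at most $D$ satisfies $\max|f'|\le2D^2\max|f|$ on $[0,1]$. Apply it to the part of $\Psi_R$ of degree at most $D$. We get $\Psi_R(1)\le\Psi_R(1-4\delta)+\eta_R$, where
$$\eta_R=8\delta D^2\bigl(\max\nolimits_{[0,1]}\Psi_R+\rho_R\bigr)+2\rho_R.$$
The average of $\eta_R$ is $O(\delta^{11/10})+o(\delta)=o(\delta)$.

Write $\mathbb E_R\,\omega_{4\delta}=a_R+b_R$, where $a_R=\Pr_R[\text{clean}]$ and $b_R$ is the contribution of the other inputs. By (5), $a_R\le(a_R+b_R)/2+\eta_R$, and so $b_R\ge a_R-2\eta_R$.

The protocol gives one answer on $R$. Its weighted error there is therefore either $a_R$ or $b_R$. Summing over the states, its weighted error is at least $\delta-2^{-m}-o(\delta)\ge\delta/2$. ∎

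### 4.5. Deterministic Algorithms

By the randomized bound, we may assume that $k<N^{1/4}$ and that $N$ is large. Choose a prime $p$ with $k<p\le2k$. Let $q$ be the largest multiple of $p$ with $2q^2<N-k$, and let $m=q^2=\Theta(n)$.

Use one contig $v^-v^+$ for each $v\in X\cup Y$, and match $u^+$ with $v^-$ for each arc $u\to v$. The remaining contigs form one chromosome of size greater than $k$. There is no plasmid exactly when $\tau\sigma$ lies in the set $\mathcal C$ of permutations whose cycles are all longer than $k/2$.

Up to reordering, the communication matrix represents multiplication by the central element $\sum_{\pi\in\mathcal C}\pi$ of the group algebra of $S_m$. This element acts on the irreducible representation of shape $\lambda$ as an integer $\eta_\lambda$, and $\eta_{(m)}=|\mathcal C|$. By the Brauer–Robinson theorem [7, Chapter 6], shapes with the same $p$-core lie in the same $p$-block, so their values $\eta_\lambda$ agree modulo $p$. Both $(m)$ and the $q\times q$ square have empty $p$-core.

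The group generated by $m/p$ disjoint $p$-cycles is its own centralizer. Acting on $\mathcal C$ by conjugation, it therefore fixes exactly $(p-1)^{m/p}$ elements. Hence $p\nmid|\mathcal C|$, and $\eta_\lambda\ne0$ for the square.

By the hook length formula, the rank is at least $m!/(2q)^m=m^{\Omega(m)}$. Deterministic communication is at least the logarithm of the rank. This completes the proof of Theorem 2. ∎

## 5. One Chromosome or Two

The hard inputs above may have many chromosomes. To prove Theorem 3, we use the form of the tests directly. We may assume that $m:=a\ge2$.

### 5.1. The Construction

For $\pi\in S_m$, match $x_i^+$ with $x_{\pi(i)}^-$, and $y_i^+$ with $y_{\pi(i)}^-$. The contigs are $x_i^-x_i^+$ and $y_i^-y_i^+$ for $i\ge3$, together with
$$x_1^-y_2^+,\qquad y_2^-x_1^+,\qquad x_2^-y_1^-,\qquad y_1^+x_2^+.$$
Extend the last of these to a chain of $b-a+1$ contigs, and add the other chromosomes on the list.

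If $\pi$ is an $m$-cycle, the construction gives one chromosome of size $a+b$. If $\pi$ has exactly two cycles and they separate 1 from 2, it gives chromosomes of sizes $a$ and $b$. Each case covers $(m-1)!$ permutations. Randomly permuting and reversing the contigs yields the two distributions of Theorem 3.

Fix this relabeling and the algorithm's coins, and let $f(\pi)\in\{0,1\}$ be the output. The indicator that a test is negative has the form $\prod_iA_{i,\pi(i)}$ for a 0/1 matrix $A$. A positive test is one minus such a product. By induction on $T$, the function $f$ is a signed sum of at most $3^T$ such products.

Let $\phi(\pi)=\sum_S(-1)^{c(S)}$, where $S$ ranges over the $\pi$-invariant sets containing 1 and 2, and $c(S)$ counts the cycles in $S$. Then $\phi$ is $-1$ in the first case above, $+1$ in the second, and $0$ otherwise.

Choose an integer $d=O(T/\log T)$, larger than a suitable constant, with $d^{d/3}\ge3^T$. We may assume that $d\le m$. It suffices to show that
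$$\Bigl|\sum_\pi f(\pi)\phi(\pi)\Bigr|=O(d)\,(m-2)!.\tag{6}$$

### 5.2. Large and Small Sets

Fix a smooth, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[0,1]$. Split the term of $S$ into two parts, with weights $1-\chi(|S|/d)$ and $\chi(|S|/d)$.

**Large sets.** The first weight vanishes unless $t=|S|>d$. There are $(m-2)!/(t-2)!$ choices of $S$ together with the restriction of $\pi$ to its complement. For each choice, summing $(-1)^{c(S)}\prod_iA_{i,\pi(i)}$ over the permutations of $S$ gives zero or, up to sign, a $t\times t$ determinant of zeros and ones. By Hadamard's inequality, the total contribution to (6) is at most
$$(m-2)!\,3^T\sum_{t>d}\frac{t^{t/2}}{(t-2)!}\le(m-2)!\,3^Td^{-d/3}\le(m-2)!.$$

**Small sets.** Here we use only $|f|\le1$. Fourier inversion of $e^x\chi(x)$ gives
$$\chi(t/d)=\int\gamma(y)\,z^t\,dy,\qquad z=e^{-(1+iy)/d},$$
where $\int|\gamma(y)|(1+y^2)\,dy=O(1)$. For fixed $z$,
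$$\sum_S(-1)^{c(S)}z^{|S|}=\pm z^t\prod_c(1-z^{|c|}),$$
where $t$ is the total length of the cycles meeting $\{1,2\}$, and $c$ ranges over the other cycles. Let $h_j$ be the mean of $\prod_c|1-z^{|c|}|$ over $S_j$, with $h_0=1$. Summing absolute values over $\pi$ gives
$$2(m-2)!\sum_{t=2}^m(t-1)e^{-t/d}h_{m-t}.\tag{7}$$

Put $u=\sqrt{1+y^2}$, so that $|1-z^\ell|\le\min(u\ell/d,\,1+e^{-\ell/d})$. Apply the exponential formula for cycles, and split the sum over $\ell$ at $d/u$ and at $d$. This gives
$$H:=\sum_{j=0}^mh_j\le\exp\Bigl(\sum_{\ell=1}^m\frac{|1-z^\ell|}{\ell}\Bigr)\le\frac{e^4u^2m}{d}.$$
Conditioning on the cycle through one point gives $jh_j\le2H$.

For $t\le m/2$, use $h_{m-t}\le4H/m$ and $\sum_t(t-1)e^{-t/d}\le d^2$. For $t>m/2$, use $te^{-t/d}\le4d^2/m$. The sum in (7) is thus at most $8Hd^2/m=O(u^2d)$. Integrating against $|\gamma|$ proves (6), and with it Theorem 3. ∎

## 6. Discussion

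Screening for plasmids of at most $k$ contigs saves more than a constant factor over gap closing exactly when $k=n^{o(1)}$, and only with the help of randomness.

The proof of Theorem 3 also applies when each primer is a processor that knows its partner and broadcasts one bit per round. For fixed coins, the indicator of each transcript is again a product $\prod_iA_{i,\pi(i)}$. So distinguishing one cycle from two of equal length with constant error takes $\Omega(\log n)$ rounds, even when processors know the names of their neighbors. Pai and Pemmaraju [11] proved a constant-error bound for one cycle against two when those names are unknown.

Some questions remain.

- Is the constant $0.5$ in Theorem 1 best possible as $k\to\infty$? Our lower bound has a much smaller constant.
- Algorithm Plasmid is highly sequential. How many parallel rounds are necessary for $O(n\log k)$ work?
- Suppose that the list of sizes is promised to be either $(N)$ or $(a,N-a)$, with $2\le a\le N/2$. Theorem 3 gives $\Omega(a\log a)$ tests and Theorem 1 gives $O(n\log a)$. Is the upper bound tight?
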